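# Subexponentially many points beat the Monte Carlo rate of the star-discrepancy for every measure

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The star discrepancy with respect to a probability measure $P$ on $\mathbb R^d$ governs the error of integrating functions of bounded Hardy–Krause variation against $P$. We write $x<y$ if this holds in each coordinate, and put $B_y=\{x:x<y\}$. The minimal star discrepancy for the worst measure is

$$D(n,d)=\sup_P\ \inf_{t_1,\dots,t_n\in\mathbb R^d}\ \sup_{y\in\mathbb R^d}\Big|P(B_y)-\frac1n\sum_{i=1}^n1_{B_y}(t_i)\Big|. \tag{1}$$

If arbitrary real coefficients are allowed in place of $1/n$, we write $\tilde D(n,d)$. The inverse is $n(d,\varepsilon)=\min\{n:D(n,d)\le\varepsilon\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Heinrich, Novak, Wasilkowski and Woźniakowski (2001, Theorem 4) proved by random sampling that

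$$D(n,d)\le C\sqrt{d/n},\qquad n(d,\varepsilon)\le Cd\varepsilon^{-2}. \tag{2}$$

Dick (2026) showed that the exponent of $\varepsilon^{-1}$ cannot be lowered at a cost polynomial in $d$, even for the Lebesgue measure. For fixed $d$ the rate is much better. Aistleitner, Bilyk and Nikolov (2018) obtained the upper bound $O_d(n^{-1}(\log n)^{d-1/2})$, and Ullrich (2026) the lower bound $n^{-1}(\log n)^{d-1-o(1)}$ for $d\ge3$. The bound of Aistleitner and Dick (2014) is explicit in $d$, but it improves on (2) only when $\log n$ is at least of order $d\log d$.

The work of Heinrich et al. started from Larcher's question about $n=a^d$ points with $d\to\infty$. By (2), the discrepancy is then at most $a^{-d/2+o(d)}$. We determine the true exponential rate for the worst measure, as a variational formula. We also show that (2) can be beaten for every measure long before $n$ is exponential in $d$.

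One function controls both results. A *box matrix of dimension $d$* is a finite matrix

$$X=\big(u_iv_k\,1[x_i<y_k]\big)_{i,k},$$

where $x_i,y_k\in\mathbb R^d$ and $u,v$ are nonnegative vectors of Euclidean norm at most one. Let $\|X\|_s$ be the $\ell_s$-norm of the singular values $\sigma_1(X)\ge\sigma_2(X)\ge\dots$. For $0\le\theta\le1/2$ put

$$\kappa(\theta)=\sup\|X\|_{1/(1-\theta)}^{1/d},$$

where the supremum is over all $d\ge1$ and all box matrices of dimension $d$. This function is nonincreasing, and $\kappa(1/2)=1$. We prove that for all $n,d$ and $0<\theta\le1/2$,

$$D(n,d)\le C\sqrt{d\,(1+(1-2\theta)\log n)}\ \kappa(\theta)^d\,n^{\theta-1}. \tag{3}$$

The case $\theta=1/2$ is (2). For no $\theta<1/2$ can the base $\kappa(\theta)$ be reduced. In fact, for every $a>1$,

$$\lim_{d\to\infty}D(\lfloor a^d\rfloor,d)^{1/d}=\lim_{d\to\infty}\tilde D(\lfloor a^d\rfloor,d)^{1/d}=\rho(a):=\inf_{0<\theta\le1/2}a^{\theta-1}\kappa(\theta). \tag{4}$$

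Thus arbitrary coefficients do not help on this scale.

We estimate $\kappa$ at both ends of its range:

$$\kappa(\theta)\sim\frac1{\pi\theta}\quad(\theta\to0),\qquad \tfrac14\,9^{-1/\eta}\le\log\kappa(\tfrac12-\eta)\le C\eta^3\log^3\frac1\eta\quad(0<\eta\le\tfrac14). \tag{5}$$

Consequently, $\rho(a)<a^{-1/2}$ for every $a>1$, and $\rho(a)\sim e\log a/(\pi a)$ as $a\to\infty$. The last inequality in (5) also gives

$$D(n,d)\le C\sqrt{\frac dn}\,\exp\Big(-c\Big(\frac{\log n}{d^{1/3}\log 2d}\Big)^{3/2}\Big)\qquad\text{for } n\le e^d. \tag{6}$$

So the Monte Carlo rate ceases to be optimal, for all measures at once, when $\log n$ is much larger than $d^{1/3}\log d$. We know of no earlier improvement on the order of (2) that holds for all measures with $\log n=o(d)$.

The proof of (3) follows the factorization norm approach of Matoušek, Nikolov and Talwar (2020) and Nikolov (2017). The new step is to estimate this norm through Schatten norms with exponents between one and two. For these, each coordinate costs a bounded factor, and the factor tends to one as the exponent tends to two.

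The cubic bound in (5) uses a reduction to points with few relevant coordinates. For Boolean variables such a reduction goes back to Babai, Frankl and Simon (1986). Diakonikolas, Kane and Ren (2025) obtained an exponent $1/3$ for learning disjunctions by balancing a reduction of this kind against polynomial approximation. We use the same balance. A theorem on committee selection handles real variables, and an inequality for triangular truncation replaces the polynomials.

Two questions are not settled here. We have no closed formula for $\kappa$, and we do not claim that the exponent $1/3$ in (6) is optimal (see Remark 1). Our lower bounds concern the worst measure, not the Lebesgue measure.

**2. Upper bounds.** We prove (3) in Subsection 2.1. The upper estimates in (5) are proved in Subsections 2.2 and 2.3. We write $|\cdot|$ for the Euclidean norm and $\langle X,Y\rangle=\sum X_{ik}Y_{ik}$, without conjugation. The Kronecker product of box matrices of dimensions $d$ and $d'$ is a box matrix of dimension $d+d'$.

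**2.1.** *Bound based on Schatten norms.* Fix $0<\theta\le1/2$ and let

$$h(N)=\sqrt{d\,(1+(1-2\theta)\log N)}\ \kappa(\theta)^dN^\theta .$$

LEMMA 1. *For any $x_1,\dots,x_N\in\mathbb R^d$ there are signs $\epsilon_i=\pm1$ such that $|\sum_i\epsilon_i1_{B_y}(x_i)|\le Ch(N)$ for all $y$.*

Proof. Let $A$ be the matrix whose columns $A_k$ are the distinct vectors $(1_{B_y}(x_i))_{i\le N}$. One of them is zero.

We use the dual formula for the factorization norm (Lee, Shraibman and Špalek (2008)). It says that if $\|(u_iv_kA_{ik})\|_1\le\gamma$ for all nonnegative unit vectors $u,v$, then $A_{ik}=a_i\cdot b_k$ for some vectors with $|a_i|\le1$ and $|b_k|\le\gamma$. These weighted matrices are box matrices of rank at most $N$. By Hölder's inequality we may therefore take $\gamma=N^\theta\kappa(\theta)^d$.

By the theorem of Bansal, Dadush, Garg and Lovett (2019), any vectors $w_i$ with $|w_i|\le1$ admit random signs such that

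$$\mathbb E\exp\Big(z\cdot\sum_i\epsilon_iw_i\Big)\le\exp(C|z|^2)\quad\text{for all }z.$$

Take $w_i=(a_i,e_i)/\sqrt2$, where the $e_i$ are the unit vectors of $\mathbb R^N$. Then the process $Z_k=\sum_i\epsilon_iA_{ik}$ has subgaussian increments for the metric $\min(2\gamma,|A_k-A_l|)$.

The boxes $B_y$ have VC-dimension $d$. By Haussler (1995), the columns can be covered by $(C\sqrt N/\delta)^{2d}$ Euclidean balls of radius $\delta\le\sqrt N$. Dudley's entropy bound gives

$$\mathbb E\max_k|Z_k|\le C\int_0^{\min(2\gamma,\sqrt N)}\sqrt{d\log(C\sqrt N/\delta)}\,d\delta\le C\gamma\sqrt{d\,(1+\log_+(\sqrt N/\gamma))}.$$

Since $\sqrt N/\gamma\le N^{1/2-\theta}$, this is at most $Ch(N)$. ∎

THEOREM 1. *Inequality* (3) *holds for all $n,d\in\mathbb N$ and $0<\theta\le1/2$.*

Proof. We use the usual halving argument. Apply Lemma 1 to $2N$ points. Some box contains all of them, so changing at most $Ch(2N)$ signs makes exactly $N$ signs positive. Keeping those $N$ points changes the empirical measure of each box by at most $Ch(2N)/N$.

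Given $P$, use (2) to choose $2^kn$ points with discrepancy at most $h(n)/n$, and halve them $k$ times. Since $h(2^in)\le2^{i/2}\sqrt{1+i}\,h(n)$, the remaining $n$ points have discrepancy at most

$$\frac{h(n)}n+C\sum_{i\ge1}\frac{h(2^in)}{2^in}\le C\,\frac{h(n)}n.\qquad∎$$

**2.2.** *Bound based on triangular truncation.* Suppose that the rows and columns of a matrix carry real labels $\xi_i$ and $\zeta_k$. The corresponding *truncation* $T$ multiplies the entry $(i,k)$ by $1[\xi_i<\zeta_k]$. Let $\tau(p)$ be the supremum of the norms of truncations on complex matrices with the norm $\|\cdot\|_p$. By duality, $\tau(p)=\tau(p/(p-1))$. A box matrix arises from $uv^{\mathsf T}$ by $d$ truncations, so

$$\kappa(1/p)\le\tau(p)\qquad\text{for }p\ge2. \tag{7}$$

The finiteness of $\tau(p)$ is classical, as is the leading constant in the next lemma when $p$ is a power of two (see Gohberg and Krein (1970)). We need all even $p$.

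LEMMA 2. *For even $p\ge2$ we have $\tau(p)\le p/\pi+C\log p$.*

Proof. Given $X$, let $H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$. Order its index set by the labels, placing columns of $X$ before rows in case of a tie. In this order $H=U+U^*$ with $U$ strictly upper triangular. The matrix $G=i(U-U^*)$ is Hermitian, and

$$\|H\|_p^p=2\|X\|_p^p,\qquad\|G\|_p^p=2\|2TX-X\|_p^p.$$

Moreover, $\operatorname{tr}(G+iH)^p=0$ because $G+iH=2iU$ is nilpotent.

By a theorem of Heinävaara (2025), there are real functions $g,f$ on a measure space with $\|\alpha G+\beta H\|_p=\|\alpha g+\beta f\|_{L_p}$ for all real $\alpha,\beta$. Since $p$ is even, the polynomials $\operatorname{tr}(G+zH)^p$ and $\int(g+zf)^p$ coincide. Hence $\int(g+if)^p=0$.

Let $\phi=(\pi/2-1/p)/p$ and $E=\{|f|\le|g+if|\sin\phi\}$. On $E$ we have

$$\operatorname{Re}(g+if)^p\ge|g|^p\cos p\phi\ge|g|^p/(2p).$$

Outside $E$ we have $|g|\le|g+if|\le|f|/\sin\phi$. Therefore

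$$\int|g|^p\le(2p+1)\int_{E^c}|g+if|^p\le\frac{2p+1}{\sin^p\phi}\int|f|^p.$$

This yields $\tau(p)\le\frac12+(2p+1)^{1/p}/(2\sin\phi)$, which proves the lemma. ∎

Choose an even $p\in[1/\theta,1/\theta+2)$. Then (7) and the monotonicity of $\kappa$ give the following.

THEOREM 2. *For $0<\theta\le1/2$ we have $\kappa(\theta)\le1/(\pi\theta)+C\log(1/\theta)$.*

**2.3.** *Bound near the Monte Carlo exponent.* In this subsection we put

$$\varphi(\eta)=\log\kappa(\tfrac12-\eta),\qquad\frac1s=\frac12+\eta,\qquad L=\log\frac1\eta,\qquad K=1+\tau(4).$$

In Lemmas 3 and 4 we assume that $0<\eta\le\eta_0$, where $\eta_0\le1/64$ is a sufficiently small absolute constant. We first show that a truncation is almost a contraction if the rows on which it acts are slightly damped.

LEMMA 3. *There is a number $w=w(\eta)$ with $\exp(-C\eta^2L^3)\le w\le1$ such that the following holds. Let $T$ be a truncation. Let $M$ act as $wT$ on a chosen set of rows and as the identity on the other rows. Then for all real matrices $X$,*

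$$\|MX\|_s\le\exp(C\eta^3L^3)\,\|X\|_s .$$

Proof. Let $R$ keep the chosen rows and set the others to zero, and let $Q=R(I-T)$. The norm of $Q$ is at most $K$ for the exponents $4/3$ and $4$, and by interpolation also for $s$.

Take a real $X$ with $\|X\|_s=1$ and its singular value decomposition $X=\sum\sigma_je_jf_j^{\mathsf T}$, where $\sigma_j>0$. For complex $z$ define

$$X(z)=\sum_j\sigma_j^{s(1/2+z)}e_jf_j^{\mathsf T}.$$

Then $X(\eta)=X$, and $\|X(z)\|_q=1$ when $1/q=1/2+\operatorname{Re}z$. The matrix $Y=X(-\eta)$ has dual norm one and satisfies $\langle X,Y\rangle=1$. The number

$$\omega=\langle RX(z),X(-z)\rangle=\sum_j\sigma_j^s|Re_j|^2$$

does not depend on $z$.

Consider the entire function $F(z)=\langle QX(z),X(-z)\rangle$. It is even, since $Q$ acts entrywise, and it is bounded on vertical strips. On the imaginary axis $X(-z)=\overline{X(z)}$, so $0\le F\le\omega$ there. On the lines $\operatorname{Re}z=\pm1/4$ we have $|F|\le K$. Put $b=1/(4\log(K/\eta))$. The three lines theorem gives

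$$|F(z)|\le(\omega+\eta)(K/\eta)^{4b}=e(\omega+\eta)\qquad\text{for }|z|\le b.$$

We have $\eta\le b$ if $\eta_0$ is small. Since $F-F(0)$ has a double zero at the origin and $F(0)\ge0$, the Schwarz lemma yields

$$F(\eta)\ge-\beta(\omega+\eta),\qquad\text{where }\beta=2e\eta^2/b^2\le C\eta^2L^2 .$$

Thus $W=Q+\beta R+\beta\eta I$ satisfies $\langle WX,Y\rangle\ge0$. For $\lambda>0$ it follows that

$$\|(I+\lambda W)X\|_s\ge\langle(I+\lambda W)X,Y\rangle\ge1.$$

As $X$ was arbitrary, $(I+\lambda W)^{-1}$ is a contraction on real matrices. So is $e^{-tW}=\lim_k(I+tW/k)^{-k}$ for $t>0$.

Take $t=3L$ and $w=e^{-t\beta}$. Comparing the action on each entry, we find

$$M=e^{t\beta\eta}e^{-tW}-we^{-t}Q.$$

Hence $\|M\|\le e^{t\beta\eta}+K\eta^3\le\exp(C\eta^3L^3)$. ∎

For $z\in(\mathbb R\cup\{-\infty\})^d$, let $\operatorname{ex}(x,z)$ be the number of coordinates in which $x$ is strictly larger than $z$.

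LEMMA 4. *Let $X$ be a box matrix of dimension $d$. Suppose that for some $z$ we have $z<y_k$ for all $k$ and $\operatorname{ex}(x_i,z)\le r$ for all $i$. Then*

$$\|X\|_s\le\exp\big(CL^3(d\eta^3+r\eta^2)\big).$$

Proof. Let $M_j$ be the operator of Lemma 3 for the truncation in coordinate $j$, where the chosen rows are those in which $x_i$ exceeds $z$ in that coordinate. On the other rows this truncation is the identity. Therefore $M_1\cdots M_d(uv^{\mathsf T})$ is the matrix $X$ with row $i$ multiplied by $w^{\operatorname{ex}(x_i,z)}$. Removing these factors multiplies the norm by at most $w^{-r}$. ∎

The reduction to this situation rests on a theorem of Jiang, Munagala and Wang (2020). It states that for any voters with linear preferences over finitely many candidates, and any $t\in\mathbb N$, there is a committee of at most $t$ candidates such that no candidate is preferred to all its members by more than a fraction $C_0/t$ of the voters. Here $C_0$ is absolute. Let the coordinates be the voters, each preferring larger values and breaking ties arbitrarily. We obtain the next lemma, in which the maximum of the empty set is $(-\infty,\dots,-\infty)$.

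LEMMA 5. *Every finite set $Z\subset\mathbb R^d$ has a subset of at most $t$ points whose coordinatewise maximum $z$ satisfies $\operatorname{ex}(x,z)\le C_0d/t$ for all $x\in Z$.*

THEOREM 3. *For $0<\eta\le1/4$ we have $\log\kappa(1/2-\eta)\le C\eta^3\log^3(1/\eta)$.*

Proof. We show that for $\eta\le\eta_0$ and $t\in\mathbb N$,

$$\varphi(\eta)\le2\eta t\,\varphi(2\eta)+CL^3(\eta^3+\eta^2/t). \tag{8}$$

Let $X\ne0$ be a box matrix of dimension $d$ whose points take at most $m$ values in each coordinate. Give row $i$ the mass $u_i^2$, and put

$$r=C_0d/t,\qquad\mu=\exp(-2d\varphi(2\eta)).$$

Consider the sets of rows

$$E(y,z)=\{i:\ x_i<y,\ \operatorname{ex}(x_i,z)>r\},$$

where each coordinate of $y$ and $z$ is one of the occurring values or $-\infty$. There are at most $(m+1)^{2d}$ such sets. Draw $J=\lfloor2d\mu^{-1}\log(m+1)\rfloor+1$ rows independently, with probabilities proportional to their masses. Since $(m+1)^{2d}(1-\mu)^J<1$, some sample meets every set $E(y,z)$ of mass at least $\mu$. Let $Z$ be the set of its points.

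For each column $k$, apply Lemma 5 to $Z\cap B_{y_k}$. We get a vector $z_k<y_k$ such that $E(y_k,z_k)$ contains no sampled row. Hence $E(y_k,z_k)$ has mass less than $\mu$. Group the columns according to $z_k$. The number of groups is at most

$$\Gamma=(J+1)^t\le\big(5d\mu^{-1}\log(m+1)\big)^t.$$

Let $X_z$ be the submatrix formed by the group with $z_k=z$, and let $\nu_z$ be the Euclidean norm of the corresponding part of $v$. Write $X_z=X_z'+X_z''$, where $X_z'$ retains the rows with $\operatorname{ex}(x_i,z)\le r$. Each summand is $\nu_z$ times a box matrix. By Lemma 4,

$$\|X_z'\|_s\le\nu_zB,\qquad B=\exp\big(CL^3d(\eta^3+\eta^2/t)\big).$$

The nonzero entries in column $k$ of $X_z''$ lie in $E(y_k,z_k)$, so $\|X_z''\|_2\le\nu_z\sqrt\mu$. With $1/q=1/2+2\eta$, Hölder's inequality gives

$$\|X_z''\|_s\le\|X_z''\|_2^{1/2}\|X_z''\|_q^{1/2}\le\nu_z\mu^{1/4}e^{d\varphi(2\eta)/2}=\nu_z .$$

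Now $XX^{\mathsf T}=\sum_zX_zX_z^{\mathsf T}$. The function $A\mapsto\operatorname{tr}A^{s/2}$ is subadditive on positive semidefinite matrices for $s\le2$ (McCarthy (1967)). Since $\sum\nu_z^2\le1$, we obtain

$$\|X\|_s\le\Big(\sum_z\|X_z\|_s^s\Big)^{1/s}\le2B\Big(\sum_z\nu_z^s\Big)^{1/s}\le2B\,\Gamma^\eta .$$

Apply this estimate to the Kronecker powers of $X$, which have the same $m$. Take logarithms, divide by the dimension, and let the power tend to infinity. The factor $2(5d\log(m+1))^{\eta t}$ does not contribute to the limit, and (8) follows.

Choose $t=\lfloor1/(32\eta)\rfloor$ in (8). Then $\varphi(\eta)\le\varphi(2\eta)/16+C\eta^3L^3$. The function $\psi(\eta)=\varphi(\eta)/(\eta\log(1/\eta))^3$ therefore satisfies

$$\psi(\eta)\le\tfrac12\psi(2\eta)+C\qquad\text{for }\eta\le\eta_0.$$

It is bounded on $[\eta_0,1/4]$ by Theorem 2. By iteration it is bounded on $(0,1/4]$. ∎

COROLLARY 1. *Let $\ell=\min(\log n,d)$. For all $n,d\in\mathbb N$,*

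$$D(n,d)\le C\sqrt{\frac dn}\ \exp\Big(-c\,\log n\,\sqrt{\frac{\ell}{d\log^32d}}\Big).$$

*In particular,* (6) *holds, and $n(d,\varepsilon)=o(d\varepsilon^{-2})$ whenever $\log\varepsilon^{-1}/(d^{1/3}\log2d)\to\infty$.*

Proof. The case $n=1$ is trivial. For $n\ge2$ let $\eta=c_1\sqrt{\ell/(d\log^32d)}$ with a small absolute $c_1$, so that $\eta\le1/4$. If $\eta\ge1/(2d)$, Theorem 3 gives $d\varphi(\eta)\le Cc_1^2\eta\ell\le\eta\ell/2$. Otherwise it gives $d\varphi(\eta)\le C$. By Theorem 1,

$$D(n,d)\le C\sqrt{d/n}\,\sqrt{1+2\eta\log n}\ n^{-\eta/2}\le C\sqrt{d/n}\ n^{-\eta/4}.$$

For the last assertion take $n=\lceil\delta d\varepsilon^{-2}\rceil$ with any fixed $\delta>0$. Then $\eta\log n\to\infty$, so eventually $D(n,d)\le\varepsilon$. ∎

**3. Lower bounds.** We first complete the proof of (5) with two one-dimensional examples. We then show that large singular values of a box matrix produce measures that are hard even for arbitrary coefficients.

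THEOREM 4. *For $0<\theta\le1/2$ and $0<\eta\le1/4$,*

$$\kappa(\theta)\ge\frac1\pi\Big(\frac{1-\theta}\theta\Big)^{1-\theta},\qquad\log\kappa(\tfrac12-\eta)\ge\tfrac14\,9^{-1/\eta}.$$

Proof. The matrix $(m^{-1}1[i\le k])_{i,k\le m}$ is a box matrix of dimension one. Its singular values are well known:

$$\sigma_j=\Big(2m\sin\frac{(2j-1)\pi}{4m+2}\Big)^{-1}\ge\frac1{\pi j}.$$

Let $m\to\infty$ and use $\sum_jj^{-s}\ge1/(s-1)$ with $s=1/(1-\theta)$. This gives the first bound.

For the second, let $1/s=1/2+\eta$ and $t=9^{-1/(2-s)}$. Then $t\le1/9$ and $t^2\ge9^{-1/\eta}$. The box matrix

$$X=\begin{pmatrix}1-t&\sqrt{t(1-t)}\\\sqrt{t(1-t)}&0\end{pmatrix}$$

has $\sigma_1^2+\sigma_2^2=1-t^2$, $\sigma_1\sigma_2=t(1-t)$ and $1-t\le\sigma_1\le1$. Hence $t/2\le\sigma_2\le t$, and

$$\|X\|_s^s\ge\sigma_1^2+9\sigma_2^2\ge1+t^2.$$

Thus $\log\kappa(1/2-\eta)\ge\frac12\log(1+t^2)\ge t^2/4$. ∎

The next lemma compares the number of distinguishable measures with the number of cubature rules. Ullrich (2026) uses such a comparison in fixed dimension. Here the measures are found through a determinant.

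LEMMA 6. *Let $X$ be a box matrix of dimension $d\ge2$ whose points take at most $m$ values in each coordinate. If $dn\le k\le\operatorname{rank}X$, then*

$$\tilde D(n,d)^{1-1/d}\ge\frac{c\,\sigma_k(X)}m\sqrt{\frac k{dn}} .$$

Proof. Put $N=dn$ and $\sigma=\sigma_k(X)$. For $x\in\mathbb R^d$ let $a(x)=(v_l1[x<y_l])_l$. These vectors have norm at most one, and at most $(m+1)^d$ of them are distinct.

For a set $I$ of $N$ rows, let $G_I$ be the Gram determinant of the vectors $a(x_i)$, $i\in I$. The sum of the principal minors of order $N$ of $XX^{\mathsf T}$ is the $N$th elementary symmetric function of its eigenvalues. Hence

$$\binom kN\sigma^{2N}\le\sum_{|I|=N}G_I\prod_{i\in I}u_i^2\le\frac1{N!}\max_IG_I .$$

So some $I$ has $G_I\ge(k\sigma^2/e)^N$. The parallelepiped

$$\Pi=\Big\{\sum_{i\in I}w_ia(x_i):\ 0\le w_i\le1/N\Big\}$$

lies in the unit ball and has $N$-dimensional volume at least $(\sigma\sqrt{k/e}/N)^N$. Each of its points equals $(v_lP(B_{y_l}))_l$ for some probability measure $P$. Indeed, we put mass $w_i$ at $x_i$ and the remaining mass outside all the boxes $B_{y_l}$.

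Let $\tilde D(n,d)<\varepsilon\le2$. Every point of $\Pi$ is then within $\varepsilon$ of the span of $n$ vectors $a(t_1),\dots,a(t_n)$. There are at most $(m+1)^{dn}$ such spans. In each of them, the ball of radius $3$ has an $\varepsilon$-net of size at most $(8/\varepsilon)^n$. Thus $\Pi$ is covered by $(8(m+1)^d/\varepsilon)^n$ balls of radius $2\varepsilon$. Comparing volumes and taking $N$th roots, we get

$$\frac{\sigma\sqrt{k/e}}N\le(m+1)\Big(\frac8\varepsilon\Big)^{1/d}\,2\varepsilon\sqrt{\frac{2\pi e}N}.$$

Let $\varepsilon$ decrease to $\tilde D(n,d)$. ∎

LEMMA 7. *For $q\in\mathbb N$ we have $\tilde D(qn,d+1)\ge\tilde D(n,d)/(2q)$.*

Proof. Given $P$ on $\mathbb R^d$, take its product with the uniform measure on $\{1,\dots,q\}$. Consider a rule for this product with $qn$ nodes and error $\varepsilon$. One of the slabs $\mathbb R^d\times[j,j+1)$, $1\le j\le q$, contains at most $n$ nodes. Project these nodes to $\mathbb R^d$ and multiply their coefficients by $q$. Since $B_y\times[j,j+1)$ is a difference of two boxes, the resulting rule has error at most $2q\varepsilon$ for $P$. ∎

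THEOREM 5. *Formula* (4) *holds for every $a>1$. Moreover, if $0<\theta<1/2$ and $0<\lambda<\kappa(\theta)$, then there is no constant $A$ such that*

$$\tilde D(n,d)\le A\,(d\log2n)^A\,\lambda^dn^{\theta-1}\quad\text{for all }n,d.$$

Proof. Theorem 1 gives the upper estimate in (4). As $\tilde D\le D$, it remains to bound

$$\Lambda(\alpha)=\liminf_{d\to\infty}\frac1d\log\big(n\tilde D(n,d)\big),\qquad n=\lfloor e^{\alpha d}\rfloor,\quad\alpha>0,$$

from below. Let $\mathcal S$ consist of all pairs $(h,g)$ for which some box matrix $X$ of some dimension $d_0$ and some $k\le\operatorname{rank}X$ satisfy

$$k=e^{hd_0},\qquad k\sigma_k(X)\ge e^{gd_0}.$$

Kronecker products show that $\mathcal S$ is closed under rational convex combinations, so its closure is convex. We also have

$$\sup_{(h,g)\in\mathcal S}(g-\theta h)=\log\kappa(\theta)\qquad(0\le\theta\le1/2). \tag{9}$$

To see this, put $s=1/(1-\theta)$ and apply to Kronecker powers the inequalities

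$$\max_kk\sigma_k(X)^s\le\|X\|_s^s\le(1+\log\operatorname{rank}X)\max_kk\sigma_k(X)^s.$$

We claim that for $(h,g)\in\mathcal S$,

$$\Lambda(\alpha)\ge g-\tfrac12(h-\alpha)_+ . \tag{10}$$

Let $X,d_0,k$ be as above. Put $r=\lfloor(d-1)/d_0\rfloor$ and $d'=rd_0$. The matrix $X^{\otimes r}$ has dimension $d'$ and at least $e^{hd'}$ singular values that are at least $e^{(g-h)d'}$. Its parameter $m$ does not depend on $r$. By Lemma 7 with $q=1$, adding at most $d_0$ dimensions costs only a bounded factor. There are three cases.

CASE 1: $h>\alpha$. For large $d$ we have $d'n\le e^{hd'}$. Lemma 6 gives

$$\tilde D(n,d')\ge\exp\big((g-h+(h-\alpha)/2)d-o(d)\big),$$

and (10) follows.

CASE 2: $0<h\le\alpha$. For $n_0=\lfloor e^{hd'}/d'\rfloor$, Lemma 6 gives $\tilde D(n_0,d')\ge e^{(g-h)d-o(d)}$. Apply Lemma 7 with $q=\lceil n/n_0\rceil=e^{(\alpha-h)d+o(d)}$. Since $\tilde D$ is nonincreasing in $n$, we get $\Lambda(\alpha)\ge g$.

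CASE 3: $h=0$. Then $g\le0$. For the Lebesgue measure on $[0,1]^d$, any $n$ nodes miss an open slab of width $1/(n+1)$. So $\tilde D(n,d)\ge1/(2n+2)$ and $\Lambda(\alpha)\ge0$.

This proves (10). Its right hand side is the minimum of $g-\theta h+\theta\alpha$ over $\theta\in[0,1/2]$. This expression is affine in $\theta$ and in $(h,g)$, and $[0,1/2]$ is compact. The minimax theorem on the closure of $\mathcal S$, together with (9), yields

$$\Lambda(\alpha)\ge\inf_{0\le\theta\le1/2}\big(\theta\alpha+\log\kappa(\theta)\big).$$

Since $\kappa(0)=\infty$ by Theorem 4, this is the lower estimate in (4).

Finally, suppose that the bound with the base $\lambda$ holds. Then (10) with $\alpha=h$ gives $g-\theta h\le\log\lambda$ for all $(h,g)\in\mathcal S$ with $h>0$. Pairs with $h=0$ do not affect the supremum in (9), because $\kappa(\theta)>1$. Hence $\kappa(\theta)\le\lambda$, a contradiction. ∎

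COROLLARY 2. *We have $\rho(a)<a^{-1/2}$ for all $a>1$, and $\rho(a)\sim e\log a/(\pi a)$ as $a\to\infty$.*

Proof. The first statement holds because $\log\kappa(1/2-\eta)=o(\eta)$. For the second, the choice $\theta=1/\log a$ and Theorem 2 give the upper estimate. Since $\kappa\ge1$, nearly optimal values of $\theta$ must tend to zero as $a\to\infty$. Theorem 4 and the inequality $a^\theta/\theta\ge e\log a$ then give the lower estimate. ∎

REMARK 1. The gap in (5) as $\eta\to0$ is tied to communication complexity. For Boolean variables and constant error, the work of Bottesch, Gavinsky and Klauck (2015) on quantum protocols under product distributions suggests that the exponent $1/3$ in (6) is not final. On the other hand, lowering it to $o(1)$ through a better bound on $\kappa$ would have a strong consequence.

Let $A$ be the $N\times N$ indicator matrix of the complement of a union of $d$ combinatorial rectangles. Then $A/N$ is a box matrix of dimension $d$. For a Hadamard matrix $H$, Hölder's inequality gives

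$$N^{-2}|\langle A,H\rangle|\le\kappa(1/2-\eta)^dN^{-\eta}.$$

If $\log\kappa(1/2-\eta)=O(\eta^j)$ held for every $j$, constant correlation would require $d$ to exceed every power of $\log N$. This would give a superlogarithmic lower bound for the Arthur–Merlin communication complexity of the inner product. As far as we know, no such bound has been proved.
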